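# Necessary and Sufficient Conditions for Universal Approximation by a Single-Layer Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-layer Transformer consists of an affine embedding, one multi-head softmax attention layer, and a position-wise feed-forward network. With positional encodings, enough heads and enough width, it approximates every continuous map on a compact set of sequences. We determine exactly how much is enough. For $n$ tokens in $\mathbb R^d$, an architecture is universal if and only if its model width is at least $nd$ and, after any $s$ heads are deleted, the remaining heads have total value dimension at least $(n-1-s)_+(d-s)_+$. The criterion is the same in the uniform norm and in $L^p$, and it shows that the least possible number of heads is $\min(n-1,d)$. Without positional encodings the two norms behave differently. Permutation-equivariant maps require exactly $n-1$ heads in $L^p$ and, for $n\ge3$, $\Theta(n+d\sqrt n)$ heads in the uniform norm. All lower bounds allow unbounded weights and an arbitrarily large feed-forward network.

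## I. Introduction

The Transformer [1] combines self-attention, which moves information between tokens, with a feed-forward network that acts on each token separately. For feed-forward networks, one hidden layer suffices to approximate any continuous function on a compact set [2], [3]. Yun et al. [4] proved an $L^p$ analogue for deep Transformers, and rates are now available [5]. One attention layer is known to suffice when it is preceded by a nonlinear network [6], [7] or by linear maps that mix positions [8].

Gumaan [9] stated uniform universality for a plain block, attention followed by a feed-forward network, with unspecified head count and width. That statement needs positional encodings. Its proof also separates each cell of a fine partition from the rest of the domain by a hyperplane, which is impossible for an interior cell, so we do not use it. The strongest result we know for this model is due to de Feo [10], who proves that $n\lceil d/m\rceil$ heads of size $m$ and model width $nd+2d+2$ suffice. Lower bounds involving heads are known for low-rank attention [11], for retrieval with bounded weights and a limited parameter budget [7], and for Boolean functions in attention-only models [12]. They do not decide whether a given attention layer, followed by an arbitrarily large network, is universal.

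Theorem 1 decides this for every choice of model width, head count and head sizes when positional encodings are present. Theorem 2 treats the model without them. For $n\ge3$, the least numbers of heads are as follows.

| | $L^p$, $1\le p<\infty$ | Uniform norm |
|---|---|---|
| Positional encodings, all continuous targets | $\min(n-1,d)$ | $\min(n-1,d)$ |
| No positional encodings, equivariant targets | $n-1$ | $\Theta(n+d\sqrt n)$ |

Section II collects the classical results we use. Section III defines the model, and Section IV turns a rank defect of its Jacobian into an approximation lower bound. Section V states and proves the two theorems. Section VI gives examples and limitations, and Section VII concludes.

## II. Mathematical Foundations

Throughout, $n\ge2$, $d\ge1$, $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. Standard basis vectors are written $\mathbf e_l$.

### A. Linear Algebra and Topology

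We use Rado's theorem in its defect form [13]. For subspaces $L_1,\dots,L_M$ of a finite-dimensional vector space,
$$
\max_{v_l\in L_l}\dim\operatorname{span}(v_1,\dots,v_M)=\min_{J\subseteq[M]}\Big(\dim\sum_{l\in J}L_l+M-|J|\Big).\tag{1}
$$
We also use the Borsuk–Ulam theorem: an odd continuous map from a sphere about the origin in $\mathbb R^N$ to $\mathbb R^h$ has a zero if $h<N$.

Our constructions end with the following *decoding principle*. Let $r$ and $f$ be continuous maps from a compact metric space to Euclidean spaces, with $f$ constant on the fibers of $r$. Then $f=g\circ r$ for a continuous $g$, since $r$ is a quotient map onto its image. By Tietze's theorem, $g$ extends to the whole space with the same entrywise bound. One-hidden-layer ReLU networks approximate $g$ uniformly on compact sets [3].

### B. Definable Sets and Functions

*Definable* means first-order definable in the real field with the exponential function and restricted analytic functions. Softmax attention is definable jointly in its weights and input, as is also used in [16]. This structure is o-minimal and has analytic cell decomposition [14]. We need three standard consequences [14], [15].

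- **(D1)** A definable family of nonempty sets has a definable choice function.
- **(D2)** A definable set with empty interior has measure zero. A definable function on an open set is analytic outside a relatively closed set of measure zero.
- **(D3)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. In a definable family of functions of one variable, each member is continuous and monotone between a uniformly bounded number of break points.

### C. Transcendence of Exponentials

We use Ax's theorem [17, Theorem 3]. Let $\mathbb K$ be a field of characteristic zero with derivations $\partial_i$ whose common kernel is $C$. Suppose $y_1,\dots,y_\rho\in\mathbb K$ are $\mathbb Q$-linearly independent modulo $C$, and $w_1,\dots,w_\rho\in\mathbb K^\times$ satisfy $\partial_iw_\nu=w_\nu\partial_iy_\nu$. Then
$$
\operatorname{trdeg}_C C(y_1,\dots,y_\rho,w_1,\dots,w_\rho)\ge\rho+\operatorname{rank}(\partial_iy_\nu).\tag{2}
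$$

## III. Transformer Attention Mechanisms

The input $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$. An *architecture* specifies a model width $D$, a number of heads $h\ge1$, and, for each head $a$, a key dimension $k_a\ge1$ and a value dimension $m_a\ge1$. Tokens are embedded as $u_j=W^Ex_j+P_j\in\mathbb R^D$. At position $i$ the model computes
$$
\begin{aligned}
\alpha_a&=\operatorname{softmax}\big(\langle W_a^Qu_i,W_a^Ku_j\rangle\big)_{j\in[n]},\\
r_i&=u_i+W^O\operatorname{Concat}_{a\in[h]}\Big(\sum_j\alpha_{a,j}W_a^Vu_j\Big),\\
T(X)_i&=G(r_i).
\end{aligned}
$$
Here $W_a^Q,W_a^K\in\mathbb R^{k_a\times D}$ and $W_a^V\in\mathbb R^{m_a\times D}$, with the usual score scaling absorbed in $W_a^Q$. The map $G:\mathbb R^D\to\mathbb R^d$ is a one-hidden-layer ReLU network of arbitrary width. It absorbs the feed-forward skip connection and the linear readout.

The positional vectors $P_j$ are trainable. The model is *without positional encodings* if $P_1=\dots=P_n$. It is then *equivariant*: permuting the input rows permutes the output rows in the same way.

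Fix the position $i$. Expanding the scores gives
$$
\alpha_{a,j}\propto\exp(q_a\cdot x_j+c_{a,j}),\tag{3}
$$
where $q_a\in\mathbb R^d$ and $c_{a,j}\in\mathbb R$ are affine functions of $x_i$. The output of head $a$ is a linear function of $(\alpha_a,X^\top\alpha_a)$. Without positional encodings the $c_{a,j}$ cancel, and the output is an affine function of $\mu_X(q_a)$, where
$$
Z_X(q)=\sum_je^{q\cdot x_j},\qquad \mu_X(q)=\nabla Z_X(q)/Z_X(q).\tag{4}
$$
Put $\Delta(s)=(n-1-s)_+(d-s)_+$.

**Lemma 1.** *For every $X$ and every set $S$ of heads, there is a space of matrices $Y$, of dimension at least $\Delta(|S|)$, such that replacing $X$ by $X+Y$ changes neither $x_1$ nor the pairs $(\alpha_a,X^\top\alpha_a)$, $a\in S$, at position $1$.*

*Proof.* Take the span of the matrices $wv^\top$ with $w_1=0$, $w\perp\alpha_a$ and $v\perp q_a$ for all $a\in S$. Such a perturbation fixes $x_1$, hence $q_a$ and $c_{a,j}$. It fixes $\alpha_a$ because $Yq_a=0$, and then it fixes $X^\top\alpha_a$ because $Y^\top\alpha_a=0$. ∎

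## IV. Gradients and Information Loss

The attention weights may depend on the target and on the accuracy. A lower bound therefore needs more than non-injectivity for each choice of weights: one target must defeat all choices at once. The next lemma provides such a target. Write $\sigma_\omega(x)=\sum_{l=1}^N\sin(\omega x_l)$.

**Lemma 2.** *Let $\Phi_\theta:\mathbb R^N\to\mathbb R^M$ be a definable family of $C^1$ maps whose Jacobians have nontrivial kernel at every point. There is $c>0$ such that, for all sufficiently large $\omega$,*
$$
\inf_\theta\ \inf_{g\text{ continuous}}\ \|g\circ\Phi_\theta-\sigma_\omega\|_{L^1([-1,1]^N)}\ge c.
$$

*Proof.* By (D1), choose a definable vector field $v=v_\theta$ in the kernel of the Jacobian, with $\|v(x)\|_\infty=1$ everywhere. We first find a cube of fixed size on which $v$ varies slowly.

By (D2) and (D3), the integrals of $|\partial_lv_k|$ over $[-1,1]^N$ are bounded independently of $\theta$. Let $B_0$ be the set of points of $[-1,1]^N$ near which $v$ is $C^1$ and at which $\sum_{k,l}|\partial_lv_k|\le L$. By Markov's inequality, some $L\ge1$ independent of $\theta$ gives $B_0$ measure at least $1$. Put
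$$
B_l=\{x:x+[0,r]\mathbf e_l\subseteq B_{l-1}\},\qquad l\in[N].
$$
These sets are definable jointly in $(\theta,r)$, so they meet each axis-parallel line in boundedly many intervals. Each step therefore removes measure $O(r)$, uniformly in $\theta$. Fix $0<r\le1/(4NL)$ so small that $B_N$ is always nonempty. Then $B_0$ contains a closed cube $Q$ of side $r$.

Let $v^0$ be the value of $v$ at the center of $Q$, and choose $l$ with $|v^0_l|=1$. For large $\omega$, take a concentric cube $Q'$ whose side lies in $[r/4,r/2]$ and is a multiple of $2\pi/\omega$. Once $\omega$ is large in terms of $r$ and $L$, the time-$\pi/\omega$ flow $\varphi$ of $v$ maps $Q'$ injectively into $Q$, with Jacobian determinant at least $e^{-L\pi/\omega}\ge1/2$. Since $\Phi_\theta\circ\varphi=\Phi_\theta$,
$$
3\|g\circ\Phi_\theta-\sigma_\omega\|_{L^1}\ge\int_{Q'}|\sigma_\omega\circ\varphi-\sigma_\omega|.
$$
On $Q'$ we have $\|\omega\varphi(x)-\omega x-\pi v^0\|_\infty\le\pi Lr$. Thus $\sigma_\omega\circ\varphi-\sigma_\omega$ is within $\pi/4$ of $\psi(x)-2\sin(\omega x_l)$, where $\psi$ does not depend on $x_l$. For any constant $\psi$, the mean of $|\psi-2\sin t|$ over a period is at least $4/\pi$. We may take $c=\frac13(\frac4\pi-\frac\pi4)(r/4)^N$. ∎

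Below, $f_\omega(X)$ is the matrix all of whose entries equal $\sum_{j,l}\sin(\omega x_{jl})$. This target is equivariant.

## V. Universal Approximation Theorems for Transformers

### A. With Positional Encodings

A class of models is *$L^p$-universal* if it approximates every continuous $f:[-1,1]^{n\times d}\to\mathbb R^{n\times d}$ arbitrarily well in $L^p$.

**Theorem 1 (Characterization of universal architectures).** *For a fixed architecture, the following are equivalent.*

1. *For every compact $\mathcal X\subset\mathbb R^{n\times d}$, continuous $f:\mathcal X\to\mathbb R^{n\times d}$ and $\epsilon>0$, some Transformer of this architecture satisfies $\sup_{X\in\mathcal X}\|T(X)-f(X)\|_\infty<\epsilon$.*
2. *The architecture is $L^p$-universal for some $p\in[1,\infty)$.*
3. *$D\ge nd$, and*
$$
\sum_{a\notin S}m_a\ge(n-1-|S|)_+(d-|S|)_+\quad\text{for every }S\subseteq[h].\tag{5}
$$

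*When these hold, only $G$ needs to depend on $f$ and $\epsilon$. When they fail, $f_\omega$ cannot be approximated in $L^1$ for any sufficiently large $\omega$.*

*Proof.* Clearly 1 implies 2.

**2 implies 3.** If $D<nd$, the Jacobian of $X\mapsto r_1$ has nontrivial kernel everywhere. Suppose instead that (5) fails for $S$. At any $X$, the derivative of the heads outside $S$ has rank less than $\Delta(|S|)$, so it annihilates a nonzero $Y$ from Lemma 1. This $Y$ lies in the kernel of the Jacobian of $r_1$. In both cases Lemma 2 applies to $r_1$, with the embedding and attention weights as $\theta$, and excludes $f_\omega$.

**3 implies 1.** We make each $r_i$ a local embedding at the origin and then shrink the input.

Choose affinely independent $\pi_1,\dots,\pi_n\in\mathbb R^{n-1}\subseteq\mathbb R^{(n-1)d}$ with nonzero first coordinates $\gamma_1,\dots,\gamma_n$. Set $Y=\delta X$, with $\delta>0$ chosen later, and
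$$
u_j=(y_j,\pi_j,0)\in\mathbb R^d\times\mathbb R^{(n-1)d}\times\mathbb R^{D-nd}.
$$
Up to a constant independent of $j$, linear functionals of $u_j$ realize $v\cdot y_j+c_j$ for every $v\in\mathbb R^d$ and $c\in\mathbb R^n$. Such a constant affects neither the attention weights, when added to the keys, nor the derivative of the output, when added to the values.

Each head uses one key coordinate. In head $a$, let the query at position $i$ be $\gamma_i$, and let the key of token $j$ be $q_a\cdot y_j+j\log a$, where $q_a=(1,a,\dots,a^{d-1})$.

Fix $i$. At $Y=0$ the weights are $\alpha_{a,j}\propto(a^{\gamma_i})^j$. A value coordinate $v\cdot y_j+c_j$ produces an output whose gradient at $Y=0$ is
$$
\alpha_av^\top+\gamma_iwq_a^\top,\qquad w_j=\alpha_{a,j}(c_j-\alpha_a\cdot c).
$$
As $c$ varies, $w$ ranges over all vectors with sum zero. These and $\alpha_a$ span $\mathbb R^n$. Delete row $i$, and write $\hat\alpha_a$ for the shortened weight vector. The available gradients then form the space
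$$
L_a=\{\hat\alpha_av^\top+wq_a^\top:v\in\mathbb R^d,\ w\in\mathbb R^{n-1}\}.
$$
The orthogonal complement of $\sum_{a\in S}L_a$ is
$$
\{\hat\alpha_a:a\in S\}^\perp\otimes\{q_a:a\in S\}^\perp.
$$
Any $d$ or fewer of the $q_a$ are independent, as are any $n-1$ or fewer of the $\hat\alpha_a$. Indeed, both families consist of monomials evaluated at distinct positive numbers, and a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots. Hence
$$
\dim\sum_{a\in S}L_a=(n-1)d-\Delta(|S|).\tag{6}
$$

Apply (1) to $m_a$ copies of each $L_a$. If $J$ contains copies from exactly the heads in $S$, then $M-|J|\ge\sum_{a\notin S}m_a$. By (5) and (6), the minimum in (1) is at least $(n-1)d$.

Let $H_i(Y)$ be the concatenated head outputs at position $i$. We have found value weights for which the derivative of $H_i$ at $0$, with respect to $(y_j)_{j\ne i}$, is injective. For a suitable matrix $O$ with $(n-1)d$ rows, the corresponding derivative of $OH_i$ is invertible. Its determinant is thus a nonzero polynomial in $O$ and the value weights. The product of these $n$ polynomials is nonzero, so one choice works for all $i$.

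Choose $W^O$ so that
$$
r_i=(y_i,\ \pi_i+OH_i(Y),\ 0).
$$
Scaling $O$ down makes the $n$ values of $r_i$ at $Y=0$ distinct. By the inverse function theorem, each $r_i$ is injective near $Y=0$. For small $\delta$, the map $(X,i)\mapsto r_i$ is therefore injective on $\mathcal X\times[n]$. The decoding principle, applied to $(X,i)\mapsto f(X)_i$, supplies $G$. ∎

**Corollary 1.** *If $D\ge nd$ and all heads have value dimension $m$, the least number of heads for universality is*
$$
\max\big\{\min(n-1,d),\ \lceil(n-1)d/m\rceil\big\}.
$$
*If $h<\min(n-1,d)$, even the union of all architectures with $h$ heads is not $L^p$-universal. Every such Transformer has uniform error at least $1/2$ on the cube for the target whose entries all equal $\max_{j,l}|x_{jl}|$.*

*Proof.* Taking $S=[h]$ and $S=\emptyset$ in (5) gives the two bounds on $h$. Conversely, these bounds make the convex function $(n-1-s)(d-s)-(h-s)m$ nonpositive at $s=0$ and at $s=\min(n-1,d)$, hence between them. This gives (5).

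Now let $h<\min(n-1,d)$. Whatever the other sizes, $r_1$ is an affine function of $\Phi(X)=(x_1,(\alpha_a,X^\top\alpha_a)_{a\in[h]})$. By (3), these maps lie in a single definable family. Lemma 1 with $S=[h]$ and Lemma 2 give the $L^p$ claim. Lemma 1 at $X=0$ also gives $Y$ with $\max|y_{jl}|=1$ and $T(Y)_1=T(0)_1$, which proves the last claim. ∎

### B. Without Positional Encodings

For $1\le p\le\infty$, let $h_p$ be the least number of heads with which Transformers without positional encodings approximate every continuous equivariant map on the cube in $L^p$. All other sizes may depend on the target and the accuracy.

**Theorem 2 (Head count without positional encodings).** *For $1\le p<\infty$, we have $h_p=n-1$. For $n\ge3$ and $b=\lceil\sqrt{2n}\rceil$,*
$$
\max\Big\{n-1,\ d\big\lfloor\sqrt{(n-1)/2}\big\rfloor\Big\}\le h_\infty\le200(b^2+bd).
$$
*Thus $h_\infty=\Theta(n+d\sqrt n)$, with absolute constants.*

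The uniform upper bound rests on the following result, proved in Section V-C.

**Proposition 1.** *If $h\ge200(b^2+bd)$, then for almost every $(q_1,\dots,q_h)\in\mathbb R^{hd}$, the vectors $\mu_X(q_1),\dots,\mu_X(q_h)$ determine the multiset of rows of every $X\in\mathbb R^{n\times d}$.*

*Proof of Theorem 2.* **The lower bound $n-1$.** By (4), $r_1$ is an affine function of $(x_1,\mu_X(q_1),\dots,\mu_X(q_h))$, with $q_a$ affine in $x_1$. This is a definable family of maps into $\mathbb R^{(h+1)d}$. If $h<n-1$, Lemma 2 excludes $f_\omega$ for every $p\in[1,\infty]$.

**The second uniform lower bound.** Let $s=\lfloor\sqrt{(n-1)/2}\rfloor$ and suppose $h<sd$. Put $c_l=2^{-l-1}\mathbf e_1$ for $l\in[s]$, and $\tau=2^{-s-4}$. Each point $2c_l$ is at distance at least $8\tau$ from the other such points, from $0$, and from all $c_k+c_{k'}$ with $k\ne k'$. Choose a continuous $g$ with
$$
g(x)=|x-2c_l|^2/(8\tau^2)\quad\text{when }|x-2c_l|\le2\tau,
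$$
and with $g=0$ within distance $2\tau$ of $0$ and of those mixed sums. The target has all entries equal to $\sum_jg(x_j)$.

Given a Transformer, let $q_a$ be the vectors in (3) at position $1$ when $x_1=0$. On the sphere $\sum_l|v_l|^2=\tau^2$ in $\mathbb R^{sd}$, the expression
$$
F_v(q)=\sum_{l=1}^s\big(e^{q\cdot(c_l+v_l)}-e^{q\cdot(c_l-v_l)}\big)
$$
is odd in $v$. Borsuk–Ulam gives $v$ with $F_v(q_a)=0$ for all $a$.

Let $X$ and $Y$ both begin with $n-2s^2\ge1$ zero rows. For $(k,l)\in[s]^2$, give $X$ the two rows $c_k+c_l\pm(v_k+v_l)$, and give $Y$ the two rows $c_k+c_l\pm(v_k-v_l)$. Both inputs lie in the cube, and
$$
Z_X-Z_Y=F_v^2.
$$
So $Z_X$ and $Z_Y$ have equal values and gradients at every $q_a$, and $T(X)_1=T(Y)_1$. But $\sum_jg(x_j)=1$ and $\sum_jg(y_j)=0$. The uniform error is at least $1/2$.

**The uniform upper bound.** Take $u_j=(x_j,1,0)\in\mathbb R^{(h+1)d+1}$. Constant queries, keys $q_a\cdot x_j$ and values $x_j$ give
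$$
r_i=(x_i,1,\mu_X(q_1),\dots,\mu_X(q_h))\tag{7}
$$
for any prescribed $q_a$. Choose them by Proposition 1. Then $r_i$ determines $x_i$ and the multiset of rows, which determine $f(X)_i$ for equivariant $f$. The decoding principle applies.

**The $L^p$ upper bound.** Let $M_i(X)$ consist of $x_i$ and the derivatives of orders $0,\dots,n-2$ of $\mu(t)=\mu_X(t\mathbf e_1)$ at $t=0$. The function $z(t)=Z_X(t\mathbf e_1)$ satisfies $z(0)=n$ and $z'=(\mu\cdot\mathbf e_1)z$. So $M_i$ determines the derivatives of $z\mu$ at $0$ through order $n-2$, and hence
$$
\sum_{j\ne i}x_{j1}^kx_j,\qquad0\le k\le n-2.
$$
The first coordinates are power sums of degrees $1,\dots,n-1$, which determine the multiset $\{x_{j1}:j\ne i\}$. If these numbers are distinct, a Vandermonde system recovers the corresponding rows.

Let $\mathcal X_\gamma$ be the part of the cube where first coordinates differ pairwise by at least $\gamma$. The decoding principle gives a continuous $g$, bounded by $\|f\|_\infty$, with $g(M_i(X))=f(X)_i$ on $\mathcal X_\gamma$. The resulting $L^p$ error on the cube tends to zero with $\gamma$.

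Fix $\gamma$, and use (7) with $h=n-1$ and $q_a=(a-1)\tau\mathbf e_1$. Finite difference quotients give linear functions of $r_i$ that converge uniformly to $M_i$ as $\tau\to0$. Choose $\tau$ small, and let $G$ approximate the composition of $g$ with this linear map. ∎

### C. Recovering a Multiset from Attention Outputs

Suppose Proposition 1 fails. The failing tuples form a definable set of positive measure. By (D1) and (D2), there are an open ball $\Omega\subset\mathbb R^{hd}$ and analytic maps $X,Y:\Omega\to\mathbb R^{n\times d}$ whose row multisets differ at every point, and such that
$$
\mu_X(q_a)=\mu_Y(q_a),\qquad a\in[h].\tag{8}
$$
From now on the $q_a$ are the coordinate functions on $\Omega$. We will bound the number of independent parameters in $X,Y$ from below and from above, and reach a contradiction.

Let $\mathcal A$ be the ring of real-analytic functions on $\Omega$, and $\mathbb K$ its fraction field. For a set $A$ of elements of $\mathbb K$ or vectors over $\mathbb K$, let $\langle A\rangle$ be the $\mathbb K$-span of the differentials of all their entries. Define
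$$
\operatorname{rk}A=\dim\langle A\rangle,\qquad C(A)=\{f\in\mathbb K:\mathrm df\in\langle A\rangle\},
$$
$$
E_a(A)=\{u\in\mathbb K^d:u\cdot\mathrm dq_a\in\langle A\rangle\},\qquad\kappa_a(A)=\dim_{\mathbb K}E_a(A).
$$
The spaces $\langle q_a\rangle$ are independent, so
$$
\sum_a\kappa_a(A)\le\operatorname{rk}A.\tag{9}
$$

Choose $f_1,\dots,f_{hd}\in\mathbb K$ with independent differentials, the first $\operatorname{rk}A$ of which span $\langle A\rangle$. Define derivations $\partial_i$ by $\mathrm df=\sum_i(\partial_if)\,\mathrm df_i$. They commute, because each commutator is a vector field annihilating all the $f_i$. The field $C(A)$ is the common kernel of the $\partial_i$ with $i>\operatorname{rk}A$. Consequently
$$
\partial_iC(A)\subseteq C(A)\quad\text{for every }i.\tag{10}
$$

**Lemma 3.** *Let $\Psi(q)=\sum_lc_le^{q\cdot w_l}$ be a finite sum, with $c_l$ and the entries of $w_l$ in $\mathcal A\cap C(A)$. If $\Psi(q_a)=0$ but $\Psi$ is not identically zero on $\Omega\times\mathbb R^d$, then $\kappa_a(A)\ge1$.*

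*Proof.* Collect terms so that the $w_l$ are distinct. If $\kappa_a(A)=0$, differentiating $\Psi(q_a)=0$ modulo $\langle A\rangle$ gives $\sum_lc_lw_le^{q_a\cdot w_l}=0$. By iteration and linearity, $\sum_lc_l\chi(w_l)e^{q_a\cdot w_l}=0$ for every polynomial $\chi$ over $\mathbb K$. Interpolation forces all $c_l=0$. ∎

**Lemma 4.** *Write $C=C(A)$ and $\kappa=\kappa_a(A)$. Let $U\subseteq\Gamma$ be finite-dimensional $\mathbb Q$-subspaces of $(\mathcal A\cap C)^d$, with $\mathbb Q^d\subseteq\Gamma$. There is a subspace $U'$ with $U\subseteq U'\subseteq\Gamma$ and*
$$
\operatorname{rk}U'\le\operatorname{rk}U+2\kappa d+\kappa\dim_{\mathbb Q}(U'/U),\tag{11}
$$
*such that exponentials $e^{q_a\cdot u}$ with $u\in\Gamma$ in distinct cosets of $U'$ are linearly independent over the field $K_1=C(q_a,\ e^{q_a\cdot u}:u\in U)$.*

*Proof.* Put $\Gamma_0=\Gamma\cap E_a(A)$ and $U_1=U+\Gamma_0$. For $u\in\Gamma$ we have $\mathrm d(q_a\cdot u)\equiv u\cdot\mathrm dq_a$ modulo $\langle A\rangle$. Thus $q_a\cdot u\in C$ exactly when $u\in\Gamma_0$, and then $e^{q_a\cdot u}\in C$ as well.

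Take a basis $u_1,\dots,u_\rho$ of $\Gamma$ modulo $\Gamma_0$. The functions $q_a\cdot u_\nu$ are $\mathbb Q$-linearly independent modulo $C$. Since $\mathbb Q^d\subseteq\Gamma$, their differentials have rank $d-\kappa$ modulo $\langle A\rangle$. By (2), the field $K_2=C(q_a,\ e^{q_a\cdot u}:u\in\Gamma)$ has transcendence degree at least $\rho+d-\kappa$ over $C$. That of $K_1$ is at most $d+\dim_{\mathbb Q}(U_1/\Gamma_0)$. Therefore
$$
\operatorname{trdeg}_{K_1}K_2\ge\dim_{\mathbb Q}(\Gamma/U_1)-\kappa.
$$

Choose a transcendence basis of $K_2/K_1$ among the exponentials, and assign its members $\mathbb Q$-linearly independent real weights. The least weight of a monomial defines a valuation on the field they generate over $K_1$, trivial on $K_1$. Extend it to a real valuation $\operatorname{val}$ on the algebraic extension $K_2$.

Let $U'$ be the kernel of the $\mathbb Q$-linear map $u\mapsto\operatorname{val}(e^{q_a\cdot u})$ on $\Gamma$. This map has rank at least $\operatorname{trdeg}_{K_1}K_2$. So $U_1\subseteq U'$ and $\dim_{\mathbb Q}(U'/U_1)\le\kappa$. Exponentials from distinct cosets have distinct valuations, and hence are independent over $K_1$.

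For (11), choose at most $\kappa$ vectors of $\Gamma_0$ that form a basis of its $\mathbb K$-span. They add at most $\kappa d$ to the rank. Any other vector of $\Gamma_0$ adds at most $\kappa$, through its coefficients in this basis, and $\dim_{\mathbb Q}(U_1/U)$ such vectors generate $U_1$ over $U$. Passing from $U_1$ to $U'$ adds at most $\kappa d$. ∎

*Proof of Proposition 1.* Put $L=b^2+bd$. Let $z_1,\dots,z_t\in\mathcal A^d$ be the distinct rows of $X$ and $Y$, viewed as functions, with multiplicities $\beta_j$ in $X$ and $\beta'_j$ in $Y$. Then $t\le2n\le b^2$. For $J\subseteq[t]$, write $z_J=\{z_j:j\in J\}$ and
$$
Z_J(q)=\sum_{j\in J}\beta_je^{q\cdot z_j},\quad Z'_J(q)=\sum_{j\in J}\beta'_je^{q\cdot z_j},\quad F_{a,J}=Z_J-\lambda_aZ'_J,
$$
where $\lambda_a=Z_X(q_a)/Z_Y(q_a)>0$. By (8),
$$
F_{a,[t]}(q_a)=0,\qquad\nabla_qF_{a,[t]}(q_a)=0.\tag{12}
$$
The ratio $Z_X/Z_Y$ is not constant in $q$, since it equals $1$ at $q=0$ and the multisets differ. Call $J$ *small* if $1\le|J|\le b$, and *null for $a$* if $F_{a,J}(q_a)=0$ in $\mathcal A$.

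**Step 1: Removing sets that are usually null.** We find $I\subseteq[h]$ with $|I|\ge h/2$, and disjoint $S,B\subseteq[t]$ with $|B|\le b$, such that:

- (a) Each small $J\subseteq S$ is null for at most half of the heads in $I$.
- (b) $\kappa_a(z_{S\cup B})\ge1$ for every $a\in I$.
- (c) For every $a\in I$,
$$
\sum_{j\in S}(\beta_j-\lambda_a\beta'_j)\,e^{q_a\cdot z_j}\,q_a\cdot\mathrm dz_j\in\langle z_B,\lambda_a\rangle.
$$

If no small set is null for more than $h/2$ heads, take $I=[h]$, $S=[t]$ and $B=\emptyset$. Then (a) holds. Lemma 3, applied to a nonzero component of $Z_Y\nabla Z_X-Z_X\nabla Z_Y$, gives (b). Differentiating the first identity of (12) and using the second gives (c).

Otherwise, let $B$ be small and null for a set $I$ of more than $h/2$ heads. Both $Z_B$ and $Z'_B$ are then positive, and $R=Z_B/Z'_B$ satisfies $R(q_a)=\lambda_a$ for $a\in I$. Let $J_0\supseteq B$ be maximal with $Z_{J_0}=RZ'_{J_0}$ identically, and put $S=[t]\setminus J_0$.

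For nonempty $J\subseteq S$, maximality shows that $Z_JZ'_B-Z'_JZ_B$ is not identically zero. It vanishes at $q_a$ whenever $J$ is null for $a\in I$, and Lemma 3 then gives $\kappa_a(z_{J\cup B})\ge1$. By (9), a small $J$ is null for at most $2bd\le|I|/2$ heads in $I$. This proves (a).

Both $J_0$ and $[t]$ are null for every $a\in I$, so $S$ is too. This proves (b) if $S\ne\emptyset$. If $S=\emptyset$, then $R=Z_X/Z_Y$, and (b) follows from Lemma 3 applied to a nonzero component of $Z'_B\nabla Z_B-Z_B\nabla Z'_B$.

For (c), take differentials on $\Omega$ with $q$ held fixed, and then set $q=q_a$. For $F_{a,[t]}$ the result is zero, by (12). For $F_{a,J_0}=(R-\lambda_a)Z'_{J_0}$ it lies in $\langle z_B,\lambda_a\rangle$, because the first factor vanishes at $q_a$. Subtracting gives (c).

**Step 2: Merging rows into classes.** Put $N=\operatorname{rk}z_{S\cup B}$ and $\eta=N/|I|$. By (b) and (9), $\eta\ge1$. Mark $N$ entries of the vectors in $z_{S\cup B}$ whose differentials are independent. Let $\Gamma=\mathbb Q^d+\operatorname{span}_{\mathbb Q}z_S$, so that $\dim_{\mathbb Q}\Gamma\le L$.

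A subspace $U\subseteq\Gamma$ divides $S$ into *$U$-classes*, with $j\sim j'$ when $z_j-z_{j'}\in U$. Let $\nu_a$ count the marked entries that belong to small classes null for $a$. By (a), the average of $\nu_a$ over $I$ is at most $N/2$. By (9), the average of $\kappa_a(z_{S\cup B})$ is at most $\eta$. Since $\frac23+\frac14<1$, Markov's inequality gives $a\in I$ with
$$
\nu_a\le3N/4,\qquad\kappa_a(z_{S\cup B})\le4\eta.
$$
For $A=z_{S\cup B}\cup\{\lambda_a\}$ we have $\kappa_a(A)\le4\eta+1\le5\eta$. Apply Lemma 4 to obtain $U'$.

Starting from $U=0$, perform this operation $b$ times, each time replacing $U$ by $U'$. The number of classes is initially at most $b^2$ and never increases. So at some step it falls by at most $b$. Fix the $U,U',a,A$ of that step. Summing (11) over the steps so far gives
$$
\operatorname{rk}U'\le5\eta(2bd+\dim_{\mathbb Q}\Gamma)\le15\eta L.
$$

**Step 3: Counting parameters.** Let $A_1$ consist of $U'$, $z_B$ and $\lambda_a$, together with one $z_j$ from each $U'$-class that is not a $U$-class, and one $z_j$ from each $U$-class that is not small. There are at most $b$ classes of each kind. Hence
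$$
\operatorname{rk}A_1\le15\eta L+3bd+1\le18\eta L.
$$
Modulo $\langle A_1\rangle$, the differential $\mathrm dz_j$ depends only on the $U$-class of $j$. It vanishes unless that class is small and is also a $U'$-class. Let $\mathcal J$ be the set of such classes that are not null for $a$, and choose $\zeta_J\in z_J$ for $J\in\mathcal J$. Property (c) becomes
$$
\sum_{J\in\mathcal J}F_{a,J}(q_a)\,q_a\cdot\mathrm d\zeta_J\in\langle A_1\rangle.
$$
Since $\langle A_1\rangle\subseteq\langle A\rangle$, we can choose the $f_i$ used in (10) so that the first $\operatorname{rk}A_1$ differentials span $\langle A_1\rangle$. For $i>\operatorname{rk}A_1$ we obtain
$$
\sum_{J\in\mathcal J}F_{a,J}(q_a)\,(q_a\cdot\partial_i\zeta_J)=0.
$$
Each $F_{a,J}(q_a)$ is $e^{q_a\cdot\zeta_J}$ times a nonzero element of $K_1$. By (10), $q_a\cdot\partial_i\zeta_J\in K_1$. The $\zeta_J$ lie in distinct cosets of $U'$, so Lemma 4 gives $q_a\cdot\partial_i\zeta_J=0$ for each $J$.

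Differentiating this identity and using (10) again shows that $\partial_i\zeta_J\in E_a(A)$ for all $i>\operatorname{rk}A_1$. The $d$ components of $\mathrm d\zeta_J$ therefore span at most $5\eta$ dimensions modulo $\langle A_1\rangle$.

At least $N/4$ marked entries are not counted by $\nu_a$. Their differentials are independent and lie in the span of $\langle A_1\rangle$ and the components of the $\mathrm d\zeta_J$. Thus
$$
\eta|I|/4=N/4\le18\eta L+5\eta b^2\le23\eta L.
$$
This gives $|I|\le92L$, contradicting $|I|\ge h/2\ge100L$. ∎

**Discussion.** Obtaining universality from an injective encoding follows Deep Sets [18], and the need for a large latent dimension in that setting was shown by Wagstaff et al. [19]. Amir et al. [20] use o-minimal dimension counts to show that $2nd+1$ generic analytic moments determine a multiset. The analogous count here, Lemma 3 with (9), yields only $O(nd)$ heads. Proposition 1 improves on it because each head supplies a whole gradient, which is what makes property (c) available.

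Several other ingredients are classical. Formula (6) is Terracini's computation for tangent spaces of rank-one matrices [21]. Recovering one coordinate first and the others by linear equations is familiar from multivariate Prony methods [22]. The valuation in Lemma 4 is a standard device of tropical geometry [23], and Step 2 is in the spirit of Freiman's dimension lemma [24].

## VI. Case Studies and Implications

### A. Small Architectures

For $n=4$ and $d=3$, Theorem 1 requires $D\ge9$ and total value dimension at least $9$. At least $4$ value coordinates must remain after deleting the largest head, and at least one after deleting the two largest. Value dimensions $(3,3,3)$ and $(5,3,1)$ are universal, while $(100,2,1)$ is not, whatever the model width and key dimensions.

For $n=3$ without positional encodings, two heads suffice in $L^p$ for every $d$. Uniform approximation requires at least $d$ heads.

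### B. The Usual Head Sizes

Under the common convention $m=D/h$, universality holds exactly when $D\ge nd$ and $h\ge\min(n-1,d)$. For $1024$ tokens in $\mathbb R^3$, three heads and width $3072$ suffice, and neither number can be reduced. The one-block construction of [10] uses at least $1024$ heads in this case. The saving arises because the attention weights carry information about the input, in addition to the averaged tokens. Without positional encodings, $1023$ heads are necessary even in $L^1$.

### C. Limits and Considerations

The lower bounds hold for every continuous $G$, so they also cover deep feed-forward networks and normalization after attention. They do not cover nonlinear processing before attention, which is why they are consistent with the single-head results of [6], [7].

The upper bounds use exact real arithmetic and do not control the size or conditioning of $G$. Proposition 1 gives generic rather than explicit queries. Without positional encodings we determine only the head count, and in the uniform norm only up to an absolute constant.

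## VII. Conclusion

For a single-layer Transformer with positional encodings, universality is equivalent to $D\ge nd$ together with the inequalities (5). The key dimensions play no role, and no amount of width compensates for having fewer than $\min(n-1,d)$ heads. Removing the encodings changes the head count to $n-1$ in $L^p$ and to $\Theta(n+d\sqrt n)$ in the uniform norm. The exact value of $h_\infty$, and an explicit choice of queries achieving its order, remain open.
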